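# A Short Proof of the Approximation Theorem for Optimal-Time Trajectory Planning

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point mass with $L_\infty$ bounds on velocity and acceleration must move among polyhedral obstacles in two or three dimensions, keeping a speed-dependent safety margin. Donald and Xavier showed that a grid search finds a trajectory that takes at most $1+\epsilon$ times the optimal time, keeps $1-\epsilon$ of the margin, and meets the start and goal approximately. The search is polynomial in the geometric input and in $1/\epsilon$, and pseudo-polynomial in the dynamic and safety bounds. We give a short, self-contained proof. Its core is a one-line feedback rule, borrowed from sigma-delta modulation, together with a bound on stopping distance. The proof covers every time step permitted by the original bound, provided the grid has a speed within a factor $1+\epsilon$ below the speed limit. This proviso, omitted in the original, is necessary and can always be met. The proof also covers time steps of order $\epsilon$ rather than $\epsilon^2$.

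## 1 Introduction

*Kinodynamic planning* asks for a fast motion that avoids obstacles and obeys bounds on velocity and acceleration. The algorithm of Donald and Xavier [DX] fixes a time step, allows three accelerations per coordinate, and searches the resulting grid of states. Its analysis must answer three questions:

- Is the grid small?
- Can it be searched efficiently?
- Does it contain a nearly optimal, nearly safe trajectory?

The difficulty lies in the third. In [DX] it is settled by a *Tracking Lemma*. Time is cut into blocks of order $1/\epsilon$ steps, the displacements attainable during a block are determined, and their extremes are compared with those of the continuous system.

We use no blocks and compute no reachable sets. The grid trajectory looks at its present error and obeys one rule: *when ahead, aim to be a little slower than the target; when behind, aim to be a little faster.* While it is ahead, the lead it would have after braking cannot grow. This observation proves the Tracking Lemma, and the theorem follows by the triangle inequality and a count.

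## 2 Kinodynamic Motion Planning

Let $d\in\{2,3\}$. As in the tracking estimates of [DX], norms and distances are $L_\infty$. Free space is an open polyhedral set $F\subset\mathbb R^d$ inside a cube of side $l$. Its boundary is given as $m$ segments or triangles, where $m$ is polynomial in the number of obstacle vertices. Let $\rho(p)$ be the distance from $p$ to the complement of $F$.

The remaining inputs are a start state $\mathbf s=(s,\dot s)$ with $s\in F$, a goal state $\mathbf g=(g,\dot g)$, positive numbers $a,v_{\max},c_0,c_1$, and $0<\epsilon<1$. All inputs are rational.

A *trajectory* is a map $p:[0,T]\to\mathbb R^d$ with Lipschitz derivative. Statements about $\ddot p$ hold almost everywhere. The trajectory is *admissible* if $|\dot p|\le v_{\max}$ and $|\ddot p|\le a$. It is a *solution* if it is admissible and leads from $\mathbf s$ to $\mathbf g$. It is *$\delta_v$-safe* if at all times
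$$\rho(p)\ge c_0+c_1|\dot p|,$$
and *$\delta_v'$-safe* if this holds with the right side multiplied by $1-\epsilon$.

Following [DX, §2], a trajectory $y$ is *$\epsilon$-close* at the start if $|y(0)-s|$ and $|(1+\epsilon)\dot y(0)-\dot s|$ are bounded by a constant times a positive power of $\epsilon$. Closeness at the goal is defined in the same way. The constants may depend on $a,v_{\max},c_0,c_1$.

### 2.1 Statement of Results

Suppose a $\delta_v$-safe solution of duration $T$ exists. We prove that the grid search returns an admissible, $\delta_v'$-safe trajectory of duration at most $(1+\epsilon)T$ that is $\epsilon$-close at both ends. The formal statement is in §4.4.

In [DX, eq. (8)] the time step $\tau$ satisfies
$$\tau\le\frac{2c_0\epsilon^2}{12ac_1+\sqrt{144a^2c_1^2+68ac_0}}.\tag{1}$$
We need only the weaker inequality
$$15a\tau^2/\epsilon+4c_1a\tau\le\epsilon c_0.\tag{2}$$
To see that (1) implies (2), write the right side of (1) as $\epsilon^2u$. Then $17au^2+12ac_1u=c_0$, and the left side of (2) is at most $15a\epsilon^3u^2+4ac_1\epsilon^2u\le\epsilon c_0$.

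Two points in the original statement need care.

First, [DX] does not check that the tracking trajectory obeys the speed limit. For this we require
$$\frac{v_{\max}}{1+\epsilon}\le Va\tau\le v_{\max}\quad\text{for some integer }V.\tag{3}$$
This excludes no planning problem, since the algorithm can choose $\tau$ so that $a\tau$ divides $v_{\max}$.

Second, the bound $(1+\epsilon)T$ concerns $\epsilon$-close endpoints, as in the definition of an approximate solution in [DX]. Section A.2 shows that the bound is false in general without (3), and also false with exact endpoints.

### 2.2 Review of Previous Work

The algorithm and its analysis originate in [CDRX, DX], with a journal version in [DXCR]. Donald and Xavier later lowered the dependence on $\epsilon$ from $\epsilon^{-6d}$ to $\epsilon^{-3d}$ and removed the factor $1+\epsilon$ from the duration [DX2]. Our argument yields both improvements (§4.4 and §4.5), and we claim neither as new. Our detailed comparison of proofs is with [DX]; we did not have the full texts of [DXCR, DX2] at hand. Euclidean bounds and manipulators are treated in [RT, DX3]. Exact reachability in a related obstacle-free discrete model is studied in [CFL].

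Our feedback rule has the nested-sign form of the second-order sigma-delta quantizer of Daubechies and DeVore [DD]. They use it to keep two iterated sums of quantization errors bounded. Stopping-distance parabolas are classical for the double integrator, and also appear in stability proofs for such quantizers [Yil]. What we add is the application to planning, with a continuous-time analysis that accommodates a speed limit.

Time scaling [Hol, DX], the safety estimate and the grid count are old ideas, reproved here. The only outside result we use is Tarski's quantifier elimination, and only for collision tests.

## 3 Description of the Approach

An *$(a,\tau)$-grid-bang trajectory* starts with velocity in $a\tau\mathbb Z^d$ and consists of whole steps of duration $\tau$. During each step its acceleration is a constant vector in $\{-a,0,a\}^d$. The algorithm performs breadth-first search over the states at the ends of steps, discarding any step that is inadmissible or not $\delta_v'$-safe.

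For a vector $v$, let $[v]$ be the result of rounding each coordinate toward zero to a multiple of $a\tau$. Put $\zeta=1/(1+\epsilon)$. The search begins at
$$\mathbf s^*=(s,[\zeta\dot s])$$
and stops on entering the box
$$B=\{(p,v):\ |p-g|\le 15a\tau^2/\epsilon+v_{\max}\tau,\ \ |v-\zeta\dot g|\le5a\tau\}.$$
By (2), $15a\tau^2/\epsilon\le\epsilon c_0$ and $\tau=O(\epsilon)$. Hence every trajectory from $\mathbf s^*$ to $B$ is $\epsilon$-close at both ends.

## 4 Outline of the Proof

We slow a safe solution down, track it on the grid, and check that the tracking error fits within the spare margin. Proofs not given here are in Appendix A.

### 4.1 Time Scaling

Let $p$ be a $\delta_v$-safe solution of duration $T$, and put $x(t)=p(\zeta t)$. Then $x$ leads from $(s,\zeta\dot s)$ to $(g,\zeta\dot g)$ in time $(1+\epsilon)T$. It visits the same positions at lower speeds, so it is $\delta_v$-safe. Under (3),
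$$|\dot x|\le Va\tau,\qquad|\ddot x|\le(1-\sigma)a,\qquad\text{where }\ \sigma=1-\zeta^2=\frac{\epsilon(2+\epsilon)}{(1+\epsilon)^2}\ge\frac{3\epsilon}4.\tag{4}$$

### 4.2 Tubes in Phase Space

**The Tracking Lemma:** *Let $K,V\ge0$ be integers and let $0<\sigma\le1$. Let $x$ be a trajectory on $[0,K\tau]$ with $|\dot x|\le Va\tau$ and $|\ddot x|\le(1-\sigma)a$. Then there is a grid-bang trajectory $y$ on $[0,K\tau]$, starting at $(x(0),[\dot x(0)])$, such that at all times*
$$|\dot y|\le Va\tau,\qquad|\dot y-\dot x|\le4a\tau,\qquad|y-x|\le(4+8/\sigma)\,a\tau^2.$$

The position bound is a stopping distance. A relative velocity of $4a\tau$, opposed by a relative deceleration of $\sigma a$, is cancelled within distance $8a\tau^2/\sigma$. The other $4a\tau^2$ is the distance covered during one step, before the rule reacts.

### 4.3 The Case With Obstacles

**The Safe Tracking Lemma:** *Suppose $x$ is $\delta_v$-safe, and $|y-x|\le\eta_x$ and $|\dot y-\dot x|\le\eta_v$ at all times. If $\eta_x+c_1\eta_v\le\epsilon c_0$, then $y$ is $\delta_v'$-safe.*

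Indeed, $\rho$ is 1-Lipschitz, so
$$\rho(y)\ge c_0+c_1|\dot x|-\eta_x\ge c_0+c_1|\dot y|-(\eta_x+c_1\eta_v)\ge(1-\epsilon)c_0+c_1|\dot y|.$$

### 4.4 Bounding the Number of Grid Points

A step from $(p,v)$ to $(p',v')$ has $p'=p+\tau(v+v')/2$. It therefore changes $p-\tau v/2$ by $\tau v\in a\tau^2\mathbb Z^d$. Thus, for a fixed start, the positions that can occur with a given velocity lie in one translate of $a\tau^2\mathbb Z^d$. The *grid*, which consists of these states with $p\in F$ and $|v|\le v_{\max}$, has at most
$$G=\left(\Big(\frac{2v_{\max}}{a\tau}+1\Big)\Big(\frac l{a\tau^2}+1\Big)\right)^d$$
points.

**Theorem:** *In the setting of §2, let $\tau>0$ be rational.*

*(a) Given a start state in $F\times a\tau\mathbb Z^d$ and a target state or box, the search finds a minimal-time admissible, $\delta_v'$-safe grid-bang trajectory between them, or reports that none exists. It uses $O(G(m+\log G))$ arithmetic operations on numbers of polynomial length.*

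*(b) Suppose $\tau$ satisfies (3) and either (1) or (2). If a $\delta_v$-safe solution of duration $T$ exists, then the search from $\mathbf s^*$ to $B$ succeeds, and its output has duration at most $(1+\epsilon)T$.*

*(c) Take $\tau=v_{\max}/(aN)$, where $N$ is the least positive integer for which (1) holds, or alternatively (2). Then (3) holds, and $G$ is polynomially bounded in $1/\epsilon$, $l$, $a^{\pm1}$, $v_{\max}^{\pm1}$, $c_1$ and $1/c_0$. With the other parameters fixed, $G=O(\epsilon^{-6d})$ for (1) and $G=O(\epsilon^{-3d})$ for (2).*

### 4.5 Tracking Without Time Scaling

The Theorem does not need the following statement. We include it to show that the same rule gives the later improvement of [DX2], at the price of a time step bound that involves $v_{\max}$.

**Proposition:** *Suppose $v_{\max}=Va\tau$ for an integer $V$, and $4a\tau^2+8v_{\max}\tau+4c_1a\tau\le\epsilon c_0$. If a $\delta_v$-safe solution of duration $T$ exists, then some admissible, $\delta_v'$-safe grid-bang trajectory from $(s,[\dot s])$ has duration at most $T$ and ends within $4a\tau^2+9v_{\max}\tau$ of $g$ in position and within $5a\tau$ of $\dot g$ in velocity.*

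These hypotheses allow $\tau$ of order $\epsilon$, and part (a) of the Theorem finds such a trajectory.

## 5 Conclusions

For a point mass with $L_\infty$ bounds, the approximation theorem rests on the stability of one feedback rule. Two questions remain:

1. The rule acts on each coordinate separately. Is there an equally short argument for the coupled bounds of [RT, DX3]?
2. Can the higher-order quantizers of [DD] give similar results when jerk or higher derivatives are bounded?

## A Proofs

### A.1 The Tracking Lemma and the Theorem

**Proof of the Tracking Lemma.** Treat each coordinate separately, and choose units in which $a=\tau=1$. Write $e=y-x$, so that $e(0)=0$ and $|\dot e(0)|\le1$. With $\operatorname{sgn}0=0$, use on the step $[k,k+1]$ the acceleration
$$\boxed{\ \ddot y=-\operatorname{sgn}\big(\dot e(k)+2\operatorname{sgn}e(k)\big),\ }$$
but coast ($\ddot y=0$) if this would make $|\dot y(k+1)|>V$. Then $|\dot y|\le V$ and $|\ddot e|\le2$. The rule is unchanged by $(x,y)\mapsto(-x,-y)$, so it suffices to bound $\dot e$ and $e$ from above.

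Every step is of at least one of two kinds:

1. $\ddot y=-1$, and hence $\ddot e\le-\sigma$;
2. $\dot e\le2-2\operatorname{sgn}e(k)$ throughout the step.

Indeed, if $\dot e(k)+2\operatorname{sgn}e(k)\le0$, the step is of kind 2, because $\dot e$ grows by at most 2. Otherwise the rule calls for $\ddot y=-1$. This is refused only when the integer $\dot y(k)$ equals $-V$. In that case $\dot y=-V\le\dot x$ throughout the step, which is again of kind 2.

*Velocity.* In kind 1, $\dot e$ does not increase. In kind 2, $\dot e\le4$. Hence $\dot e\le4$ always.

*Position.* Put $\dot e_+=\max(\dot e,0)$ and
$$\Phi=e+\frac{(\dot e_+)^2}{2\sigma}.$$
This function is Lipschitz, with $\dot\Phi=\dot e+\dot e_+\ddot e/\sigma$ almost everywhere.

- If $e(k)\le0$, then $e\le4$ during the step, so $\Phi\le4+8/\sigma$ there.
- If $e(k)>0$, then $\Phi$ does not increase during the step. In kind 1, $\dot\Phi\le\dot e-\dot e_+\le0$. In kind 2, $\dot e\le0$, so $\dot\Phi=\dot e\le0$.

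Since $e(0)=0$, induction on the steps gives $e\le\Phi\le4+8/\sigma$. ∎

**Proof of the Theorem.** (a) There are at most $G$ states, each with $3^d$ outgoing steps. All steps take the same time, so breadth-first search minimizes duration. Visited states are kept in a balanced tree, and by §4.4 their coordinates have polynomial length.

It remains to test a step $p:[0,\tau]\to\mathbb R^d$ that begins in $F$. Velocity is affine in time, so the speed limit need only be checked at the two ends. To leave $F$, the step must cross its boundary. It is therefore $\delta_v'$-safe exactly when, for each of the $m$ boundary simplices $S$, the formula
$$\exists t\in[0,\tau]\ \ \exists z\in S:\quad|p(t)-z|<(1-\epsilon)\big(c_0+c_1|\dot p(t)|\big)$$
is false. The start state is tested in the same way, with $t=0$.

This is one fixed first-order formula over the reals, whose parameters are the vertices of $S$, the data of the step, and $\epsilon,c_0,c_1$. By Tarski's theorem [T], every first-order formula over the reals is equivalent to a Boolean combination of sign conditions on integer polynomials in its parameters. Each simplex therefore costs $O(1)$ arithmetic operations.

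(b) By §2.1, (2) holds in either case. Take $x$ from §4.1 and let $K=\lfloor(1+\epsilon)T/\tau\rfloor$. By (4), the Tracking Lemma applies on $[0,K\tau]$. It gives a grid-bang trajectory $y$ from $\mathbf s^*$, admissible by (3), with
$$|\dot y-\dot x|\le4a\tau,\qquad|y-x|\le\Big(4+\frac{32}{3\epsilon}\Big)a\tau^2\le\frac{15a\tau^2}\epsilon.$$
By (2) and the Safe Tracking Lemma, $y$ is $\delta_v'$-safe.

At time $K\tau$, the trajectory $x$ has less than $\tau$ left to run. It is thus within $v_{\max}\tau$ of $g$ in position and within $a\tau$ of $\zeta\dot g$ in velocity. Hence $y$ ends in $B$. By (a), the search returns a trajectory of duration at most $K\tau\le(1+\epsilon)T$.

(c) Condition (3) holds with $V=N$. Each of (1) and (2) says that $\tau\le\tau_0$ for some threshold $\tau_0$, and minimality of $N$ gives $1/\tau\le1/\tau_0+a/v_{\max}$. For (1), the threshold is explicit and of order $\epsilon^2$. Inequality (2) holds once both terms on its left are at most $\epsilon c_0/2$, so for (2)
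$$1/\tau_0\le\big(\sqrt{30a/c_0}+8ac_1/c_0\big)/\epsilon.$$
Substituting into $G$ gives the stated bounds. Since $N\le G$, it can be found by trying $1,2,\dots$ in turn. ∎

### A.2 Complements

**Proof of the Proposition.** Let $x$ be the solution itself, restricted to $\lfloor T/\tau\rfloor$ steps. Apply the same rule, again with $a=\tau=1$. The two kinds of step and the bound $\dot e\le4$ remain valid with $\sigma=0$. Now use
$$\Phi=e+\dot e_+\,(\dot y+V).$$
If $e(k)\le0$, then $\Phi\le4+8V$ during the step. Suppose $e(k)>0$. In kind 1, $\dot e_+$ does not increase, while $\dot y+V$ is nonnegative with derivative $-1$; thus $\dot\Phi\le\dot e-\dot e_+\le0$. In kind 2, $\Phi=e$ does not increase.

Induction and symmetry give $|e|\le4+8V$, which in the original units is $4a\tau^2+8v_{\max}\tau$. Safety and the endpoint bounds follow as in part (b). ∎

**Condition (3) is necessary.** If (3) fails, all admissible grid-bang trajectories have speed at most some fixed $v'<v_{\max}/(1+\epsilon)$. Consider a rest-to-rest move of length $D$ along an axis, far from all obstacles. The optimal time is $D/v_{\max}+O(1)$. A grid-bang trajectory needs time at least $D/v'-O(1)$, or cannot move at all if $v'=0$. For large $D$ the factor $1+\epsilon$ is exceeded. Inequality (1) does not prevent this, because it involves neither $v_{\max}$ nor $l$.

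**The endpoints cannot be exact.** Consider a rest-to-rest move of length $2a\tau^2$ along an axis, far from all obstacles, with $v_{\max}=2a\tau$. Both endpoints lie on the grid, and the optimal time is $T=2\sqrt2\,\tau$. An exact grid-bang solution takes a whole number of steps, hence time at least $3\tau>1.06\,T$. This exceeds $(1+\epsilon)T$ whenever $\epsilon\le0.06$.

## B References

[CDRX] J. Canny, B. Donald, J. Reif and P. Xavier. *On the complexity of kinodynamic planning.* Proc. 29th FOCS (1988), 306–316.

[CFL] A. Casteigts, M. De Francesco and P. Leone. *Optimal trajectories in discrete space with acceleration constraints.* arXiv:2602.21964 (2026).

[DD] I. Daubechies and R. DeVore. *Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order.* Annals of Mathematics 158 (2003), 679–710.

[DX] B. Donald and P. Xavier. *A provably good approximation algorithm for optimal-time trajectory planning.* Cornell Computer Science TR 88-947 (1988).

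[DX2] B. Donald and P. Xavier. *Provably good approximation algorithms for optimal kinodynamic planning: robots with decoupled dynamics bounds.* Algorithmica 14 (1995), 443–479.

[DX3] B. Donald and P. Xavier. *Provably good approximation algorithms for optimal kinodynamic planning for Cartesian robots and open-chain manipulators.* Algorithmica 14 (1995), 480–530.

[DXCR] B. Donald, P. Xavier, J. Canny and J. Reif. *Kinodynamic motion planning.* Journal of the ACM 40 (1993), 1048–1066.

[Hol] J. M. Hollerbach. *Dynamic scaling of manipulator trajectories.* MIT A.I. Memo 700 (1983).

[RT] J. Reif and S. Tate. *Approximate kinodynamic planning using $L_2$-norm dynamic bounds.* Computers and Mathematics with Applications 27(5) (1994), 29–44.

[T] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* 2nd ed., University of California Press (1951).

[Yil] Ö. Yılmaz. *Stability analysis for several second-order sigma-delta methods of coarse quantization of bandlimited functions.* Constructive Approximation 18 (2002), 599–623.
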